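# Tightness of the Information Lower Bound in Constrained Max-value Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-value entropy search (MES) selects queries in Bayesian optimization (BO) by approximating the mutual information (MI) between the function values at a candidate point and the optimal value. For constrained problems, Takeno et al. (2022) replaced this MI with a simple lower bound. In this paper, we ask how much of the MI that bound captures. We evaluate the MI to first order for smooth stationary Gaussian process priors conditioned on finitely many observations, when the domain is large relative to the length scale. Away from the boundary, the MI is the lower bound multiplied by an explicit constant $\kappa_d$ that depends only on the input dimension $d$. The bound captures about half of the MI for $d=1,2$, and a fraction of order $2^{-d}/\sqrt d$ for large $d$. In every dimension, maximizing the bound asymptotically maximizes the MI. In contrast, the conventional MES formula overestimates the MI by an unbounded factor, even without constraints.

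## 1 Introduction

Bayesian optimization (BO) optimizes expensive black-box functions, often under black-box constraints, by using Gaussian process (GP) models to decide where to query. Max-value entropy search (MES) (Wang and Jegelka, 2017) bases this decision on the mutual information (MI) between the outcome of a query and the optimal value. The MI has no closed form, and so all implementations maximize a surrogate.

Conventional MES and its constrained version, CMES, use the entropy of a truncated normal distribution. Takeno et al. (2022) showed that CMES can be negative and proposed CMES-IBO, which maximizes a Monte Carlo (MC) estimate of a true lower bound of the MI. They controlled the deviation of the estimate from the bound, but not the gap between the bound and the MI. In a one-dimensional example, they observed that the bound was roughly half of a numerical estimate of the MI and had nearly the same shape.

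In this paper, we ask whether there is a law behind this observation. We show that there is one when the domain spans many length scales and the data cover little of it. To our knowledge, this is the first asymptotically exact evaluation of the MI targeted by MES for a standard GP on a continuous domain.

The contributions are the following.

1. We prove that the MI is asymptotically $\kappa_d$ times the lower bound. The constant does not depend on the kernels, the data, the number of constraints, or their thresholds. Consequently, CMES-IBO selects an asymptotically MI-optimal query for any fixed number of MC samples.
2. We express $\kappa_d$ as an explicit integral and show that it grows like $2^d\sqrt d$.
3. We prove that conventional MES and CMES exceed the MI by the factor $(\log V)/\kappa_d$, where $V$ is the volume of the domain.

## 2 Preliminary

Let $f$ be the objective and $g=(g_1,\dots,g_C)$ the constraint functions, where $C\ge0$. Define

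$$\mathcal X_{\rm fea}=\{t\in\mathcal X: g_i(t)\ge z_i\text{ for all }i\},\qquad f_*=\max_{\mathcal X_{\rm fea}}f,$$

with $f_*=-\infty$ if $\mathcal X_{\rm fea}$ is empty. We write $\Pr$ for the posterior and $\Pr_0$ for the prior. With $h_x=(f(x),g_1(x),\dots,g_C(x))$, let $\mathrm{MI}(x)$ be the posterior MI between $h_x$ and $f_*$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\mu$ and $\sigma^2$ be the posterior mean and variance of $f$. Put $\gamma_x(m)=(m-\mu(x))/\sigma(x)$, and let $\gamma_{x,i}$ be $z_i$ standardized by the posterior of $g_i(x)$. The probability that $x$ is feasible and exceeds $m$ is

$$Z_x(m)=\bar\Phi(\gamma_x(m))\prod_{i=1}^C\bar\Phi(\gamma_{x,i}).$$

The information lower bound of Takeno et al. (2022) is

$$L(x)=\mathbb E\bigl[-\log(1-Z_x(f_*))\bigr]\le \mathrm{MI}(x).$$

CMES-IBO maximizes $\alpha^{\rm IBO}(x)$, which replaces this expectation by an average over $K$ independent samples of $f_*$. Without MC error, the CMES acquisition function is

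$$\bar\alpha^{\rm CMES}(x)=L(x)+\mathbb E\left[\frac{Z_x(f_*)}{2(1-Z_x(f_*))}\Bigl(\psi(\gamma_x(f_*))+\sum_{i=1}^C\psi(\gamma_{x,i})\Bigr)\right],\tag{1}$$

where $\psi(t)=t\phi(t)/\bar\Phi(t)$ and $\psi(-\infty)=0$. For $C=0$, this is conventional MES.

**Assumption 2.1.** Under the prior, $f,g_1,\dots,g_C$ are independent centered stationary GPs on $\mathbb R^d$ with unit variance. Their kernels $k,k_1,\dots,k_C$ are strictly positive, decay at least exponentially, and have Hölder continuous second derivatives. The domain is $\mathcal X=[-T,T]^d$, with volume $V$. The data are $n\ge0$ observations with Gaussian noise of variance $\sigma_{\rm noise}^2>0$. As $T\to\infty$, the locations of the observations may vary arbitrarily, while everything else is fixed.

The assumption covers RBF kernels and Matérn kernels with $\nu>1$, including anisotropic ones. After rescaling, it includes a fixed domain and dataset with length scales tending to zero. We consider queries in $\mathcal X^\circ=[-T+1,T-1]^d$, for a reason given in Section 4.3.

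## 3 Mutual Information on Large Domains

### 3.1 Limiting Model

Let $\Lambda=-\nabla^2k(0)$, $\lambda=(2\pi)^{-d/2}\sqrt{\det\Lambda}$, and $\varrho=\prod_i\bar\Phi(z_i)$. Define the level $u$ as the largest solution of

$$\varrho\lambda V u^d\,\bar\Phi(u)=1 .$$

Then $u^2/2\sim\log V$ and $\bar\Phi(u)\asymp V^{-1}(\log V)^{-d/2}$.

The following informal picture motivates our constant. The rescaled optimal value $u(f_*-u)$ is approximately a standard Gumbel variable $G$. Suppose that $x$ turns out to be feasible with $f(x)=u+s/u$. Then $x$ lies on a high parabolic peak, whose top exceeds $f(x)$ by about $\chi_d^2/(2u)$, and this peak competes with the rest of the domain.

Accordingly, let $P_s$ be the law of $\max\{G,\ s+\chi_d^2/2\}$, with $G$ and $\chi^2_d$ independent. Thus $P_{-\infty}$ is the Gumbel law. Define

$$\mathcal K(s)=D_{\rm KL}(P_s\,\|\,P_{-\infty}),\qquad \kappa_d=\int_{-\infty}^\infty e^{-s}\,\mathcal K(s)\,ds .\tag{2}$$

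### 3.2 Main Result

**Theorem 3.1.** *Under Assumption 2.1, as $T\to\infty$, uniformly in $x\in\mathcal X^\circ$,*

$$\begin{aligned}
L(x)&=Z_x(u)+o(\bar\Phi(u)),\\
\mathrm{MI}(x)&=\kappa_d\,Z_x(u)+o(\bar\Phi(u)),\\
\bar\alpha^{\rm CMES}(x)/\log V&=Z_x(u)+o(\bar\Phi(u)).
\end{aligned}$$

*Moreover, $\max_{\mathcal X^\circ}Z_x(u)\asymp\bar\Phi(u)$, and $Z_x(u)\sim\varrho\bar\Phi(u)$ at points whose distance from the data is at least $u^3$. In particular,*

$$\sup_{x\in\mathcal X^\circ}\bigl|\mathrm{MI}(x)-\kappa_dL(x)\bigr|=o\Bigl(\sup_{x\in\mathcal X^\circ}L(x)\Bigr).$$

The proof is in Appendix B. The difficult part is the upper bound on the MI. A unit ball contains the optimum with probability of order $1/V$, whereas the MI is smaller by the factor $(\log V)^{d/2}$. We must therefore show that ordinary values of $h_x$ contribute much less than a total variation estimate would suggest.

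The leading term does depend on $x$. For example, after one observation $y_1>0$ of the objective, the best query has asymptotically $\exp\{y_1^2/(2+2\sigma_{\rm noise}^2)\}$ times the MI of a distant point. CMES-IBO finds such a query.

**Corollary 3.1.** *Fix $K\ge1$, and let $\hat x$ maximize $\alpha^{\rm IBO}$ over $\mathcal X^\circ$. Then $\mathrm{MI}(\hat x)/\sup_{\mathcal X^\circ}\mathrm{MI}\to1$ in probability.*

The proof is in Appendix C.

## 4 Analysis

### 4.1 Dependence on the Dimension

Let $p_d$ and $\bar P_d$ be the density and upper tail of $\chi_d^2/2$, and let $\Psi(t)=t\log t-t+1\ge0$.

**Theorem 4.1.** *The constant $\kappa_d$ is finite, and*

$$\kappa_d=1+\int_0^\infty e^r\int_0^\infty we^{-w}\,\Psi\Bigl(1-\bar P_d(r)+\frac{p_d(r)}w\Bigr)dw\,dr .\tag{3}$$

*As $d\to\infty$,*

$$\kappa_d\sim\frac{1-\log2}{8\sqrt{2\pi}}\;2^d\sqrt d .$$

The proof is in Appendix D. The first term in (3) comes from the impossibility of $f_*<f(x)$ at a feasible point, which is the information that $L$ measures. The second term comes from the peak next to $x$, which truncation ignores.

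Numerical quadrature of (3), which is not used in any proof, gives the following fractions.

| $d$ | 1 | 2 | 3 |
|---|---|---|---|
| $1/\kappa_d$ (approximate) | 0.52 | 0.54 | 0.38 |

The value for $d=1$ matches the observation of Takeno et al. (2022). Their example uses a finite grid on a short interval, so the agreement is suggestive and is not a consequence of our theorem.

### 4.2 Comparison with Conventional MES

At points where $Z_x(u)\asymp\bar\Phi(u)$, Theorem 3.1 gives

$$\bar\alpha^{\rm CMES}(x)/\mathrm{MI}(x)\sim(\log V)/\kappa_d\to\infty .$$

Hence conventional MES is not a lower bound of the MI, even up to a constant. This already holds for $C=0$, an RBF kernel, exact sampling of $f_*$, and infinitely many MC samples. Dropping the second term of (1), as CMES-IBO does, restores the correct order.

In this regime, the excess is a common factor and does not affect the ranking of queries to first order. It matters when the acquisition value is read as an amount of information, as in a stopping rule or a comparison between search spaces.

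### 4.3 Scope

No comparison of this kind holds for all posteriors and all points. If $\Pr(f_*=f(x))>0$, the joint law of $(f(x),f_*)$ charges the diagonal, and $\mathrm{MI}(x)=\infty$ while $L(x)$ is finite. This can happen on a finite domain or at a corner of the cube, which is why we exclude the boundary.

Since $n$ is fixed, our results describe the exploratory phase of BO. We do not obtain a convergence rate, and the limit $d\to\infty$ is taken after $T\to\infty$.

## 5 Related Work

MES was extended to one constraint by Perrone et al. (2019) and to several by Takeno et al. (2022), whose work is closest to ours. Their lower bound has since been adapted to Pareto frontiers (Ishikura and Karasuyama, 2025) and to multiple information sources (Maathuis et al., 2026). Cheng et al. (2025) obtain another variational bound by modeling the conditional law of $f_*$, and Moss et al. (2021) bound the truncated approximation from below. These studies do not determine the ratio of their bounds to the MI.

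Nguyen et al. (2022) point out that MES can overestimate the information because it ignores the noise in the query. The overestimation in Section 4.2 has a different cause, since $h_x$ is noiseless. Regret analysis, such as that of Takeno et al. (2024) for one-sample MES, does not address how well the MI is approximated.

The Gumbel limit and the parabolic shape of high peaks are classical (Bickel and Rosenblatt, 1973; Piterbarg, 1996). They are statements of weak convergence, and so they yield only the lower bound on the MI in Theorem 3.1. For the upper bound, we use two further known tools. Lemma A.2(c) is an anti-concentration bound in the line of Nazarov (2003) and Chernozhukov et al. (2015); see also Cattaneo et al. (2026, Lemma C.10). Lemma A.2(d) is a form of the decoupling argument of Muirhead (2023).

## 6 Conclusion

We determined how tight the information lower bound is on large domains. It captures the fraction $1/\kappa_d$ of the MI and identifies asymptotically optimal queries, whereas conventional MES has the wrong order of magnitude. The ratio remains unknown when the number of observations grows with the domain, or when feasibility itself is a rare event.

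## A Facts on Gaussian Maxima

Each kernel is integrable and therefore has a spectral density. Hence $\Lambda$ is positive definite, $k(t)<1$ for $t\ne0$, and the first two derivatives of $k$ are bounded and vanish at infinity. By Kolmogorov's criterion, all sample paths have locally $\alpha$-Hölder gradients for some $\alpha\in(0,1)$.

**Lemma A.1** (Piterbarg, 1996, Theorems 7.1 and 14.1). *(a) For each fixed cube $J$, $\Pr_0(\max_Jf>m)\sim\lambda|J|m^d\bar\Phi(m)$ as $m\to\infty$.*

*(b) If $m,T\to\infty$ and $\lambda Vm^d\bar\Phi(m)\to w\in(0,\infty)$, then $\Pr_0(\max_{\mathcal X}f\le m)\to e^{-w}$.*

**Lemma A.2.** *Let $\zeta$ be a continuous GP with arbitrary mean on a nonempty compact set. Let $F$ be the distribution function of $\max\zeta$, let $p=F'$, and let $p^\delta(y)=(F(y+\delta)-F(y))/\delta$.*

*(a) $F$ is log-concave. In the interior of $\{F>0\}$, the ratio $p/F$ is nonincreasing, and*

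$$\frac{F(y)}{F(y+\delta)}\,p^\delta(y)\le p(y)\le-\log F(y-1).$$

*If such distribution functions converge on an open interval to a positive $C^1$ function, their densities converge locally uniformly there.*

*(b) If $F$ is continuous and every interval of length $\delta$ has mass at most $w$, then $\|p-p^\delta\|_1\le4\sqrt w$.*

*(c) If the standard deviation of $\zeta$ is at least $\sigma_0>0$, and $W$ is the standardized process, then $\max\zeta$ has a density bounded by $\mathbb E\max|W|/\sigma_0$.*

*(d) For nonempty compact subsets $S_1,S_2$ and Lipschitz functions $\varphi_1,\varphi_2$,*

$$\bigl|\mathrm{Cov}\bigl(\varphi_1(\max_{S_1}\zeta),\varphi_2(\max_{S_2}\zeta)\bigr)\bigr|\le\mathrm{Lip}(\varphi_1)\,\mathrm{Lip}(\varphi_2)\sup_{S_1\times S_2}|\mathrm{Cov}(\zeta(s),\zeta(t))| .$$

*Proof.* (a) The set $\{(\zeta,y):\max\zeta\le y\}$ is convex, so Prékopa's theorem gives log-concavity. The inequalities follow by comparing $(\log F)'(y)$ with the chords over $[y,y+\delta]$ and $[y-1,y]$. The last claim is the convergence of derivatives of concave functions.

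(b) The distribution function $F^\delta$ of $p^\delta$ satisfies $F^\delta(y)\le F(y+\delta)$. By (a),

$$p^\delta-p\le p^\delta\min\{1,w/F^\delta\}\le p^\delta\sqrt{w/F^\delta}.$$

The right side integrates to $2\sqrt w$, and $\|p-p^\delta\|_1=2\int(p^\delta-p)_+$.

(c) Fix $m$, and let $U=\max_t(\zeta(t)-m)/\mathrm{sd}(\zeta(t))$. Then $m<\max\zeta\le m+\delta$ implies $0<U\le\delta/\sigma_0$. On a finite index set, $U$ is a convex function of a standard normal vector $N$, with $|\nabla U|=1$ and $|N\cdot\nabla U|\le\max|W|$. Its distributional Laplacian is nonnegative. For smooth nondecreasing $\varphi:\mathbb R\to[0,1]$ with bounded derivative, Gaussian integration by parts therefore gives

$$\mathbb E\varphi'(U)\le\mathbb E[\varphi(U)\,N\cdot\nabla U]\le\mathbb E\max|W| .$$

The outer inequality passes to the limit over finite subsets. Thus $U$ has a density bounded by $\mathbb E\max|W|$.

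(d) On a finite index set, apply the Gaussian covariance identity

$$\mathrm{Cov}(H_1(\zeta),H_2(\zeta))=\int_0^1\sum_{s,t}\mathrm{Cov}(\zeta(s),\zeta(t))\,\mathbb E[\partial_sH_1(\zeta)\,\partial_tH_2(\zeta^r)]\,dr,$$

where $\zeta^r$ is an $r$-correlated copy of $\zeta$. The gradient of a maximum has $\ell_1$ norm one, which gives the bound. Then pass to the limit. ∎

## B Proof of Theorem 3.1

### B.1 Notation and Decomposition

Throughout, $T$ is large, $x\in\mathcal X^\circ$, $h=h_x$, and $\mathbb B(r)$ is the closed ball of radius $r$ around $x$. The letter $c$ denotes large constants that may change from line to line and do not depend on $T$, $x$, the data locations, or any variable on which we condition.

A quantity is *negligible* if it is uniformly $O(V^{-j})$ for every $j$. Set

$$R=u^3,\qquad \epsilon=\exp(-u^{5/2}).$$

Then $\epsilon$ is negligible and $cu^2e^{-R/c}\le\epsilon^2$.

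**The posterior.** The likelihood is bounded above and the marginal likelihood is bounded below, so $\Pr\le c\Pr_0$. Comparing the heights of Gaussian densities shows that every linear functional has posterior variance at least $1/c$ times its prior variance.

Let $\mathbf M$ be the kernel matrix of the data plus $\sigma_{\rm noise}^2\mathbf I$. Let $\mathbf k(t)$ be the kernel vector and $\mathbf y$ the observed objective values. Put

$$\mathbf v(t)=\mathbf M^{-1/2}\mathbf k(t),\qquad v=|\mathbf v|,\qquad b=|\mathbf M^{-1/2}\mathbf y|\le c .$$

Then $\mu=\mathbf v^\top\mathbf M^{-1/2}\mathbf y$, so $|\mu|\le bv$. The posterior covariance is $k(s-t)-\mathbf v(s)^\top\mathbf v(t)$.

By Cramer's rule, each term of $(\mathbf M^{-1})_{ij}$ contains a product of kernel values along a path between data points $i$ and $j$. The posterior covariance is therefore at most $ce^{-|s-t|/c}$ in absolute value. The same holds for the constraint functions.

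**Regression on the query.** Let $\xi=(f(x)-\mu(x))/\sigma(x)$ and $\tau=(u^2-\xi^2)/2$. Write

$$f(t)=\mu(t)+\beta(t)\xi+\tilde f(t),\qquad\beta(t)=\mathrm{Cov}(f(t),\xi).$$

The residual $\tilde f$ is centered, vanishes at $x$, and is independent of $(\xi,g)$. Its standard deviation $\tilde\sigma$ satisfies $v^2+\beta^2+\tilde\sigma^2=1$. The variance comparison above gives

$$\tilde\sigma(t)\ge\sqrt{1-k(t-x)^2}\,/c\ge\min\{|t-x|,1\}/c .\tag{4}$$

Let $W=\tilde f/\tilde\sigma$, with $W(x)=0$, and let $\omega=\sqrt{1-\beta^2}$. By Cauchy–Schwarz, (4), and the Lipschitz continuity of $v$,

$$f(t)\le\beta(t)\xi+\omega(t)\sqrt{b^2+W(t)^2},\qquad \omega(t)\ge\max\bigl\{v(x),\min\{|t-x|,1\}\bigr\}/c .\tag{5}$$

The prior process has the law of $\tilde f$ plus an independent centered process. By Jensen's inequality, every seminorm of $\tilde f$ has expectation at most that of the prior process. Thus the $\alpha$-Hölder norm of $\nabla\tilde f$ on $\mathbb B(1)$ has expectation at most $c$. Together with (4), this also shows that $W_r=\sup_{\mathbb B(r)}|W|$ satisfies

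$$\mathbb EW_r\le c\sqrt{\log(1+r)}\qquad(r\ge1).\tag{6}$$

For $r\le1$, we have

$$\Pr\bigl(g_i(t)=z_i\text{ for some }i\text{ and some }t\in\mathbb B(r)\bigr)\le c\sqrt r,\tag{7}$$

because this event forces $|g_i(x)-z_i|\le\sqrt r$ or $\sup_{\mathbb B(1)}|\nabla g_i|\ge r^{-1/2}$.

**Rescaled maxima.** Let $Y_S=u(\sup_Sf-u)$ and $Y=Y_{\mathcal X_{\rm fea}}$. Define $A,A',B,B'$ as $Y_S$ for the feasible points with

$$|t-x|\le R,\qquad R\le|t-x|\le2R,\qquad|t-x|\ge R,\qquad|t-x|\ge2R,$$

respectively. Then $Y=\max\{A,B\}$ and $B=\max\{A',B'\}$. Given $g$ or $(\xi,g)$, each variable is either $-\infty$ or a Gaussian maximum, to which Lemma A.2 applies.

### B.2 The Region Near the Query

**Lemma B.1.** *Fix $\theta\in(0,1)$. For all $\xi$ and all $y\ge-u^2/2$,*

$$\Pr(Y_{\mathbb B(2R)}>y\mid\xi)\le ce^{-\theta(\tau+y)} .$$

*Proof.* We may assume $\tau+y>0$. Put $m=u+y/u\ge u/2$ and $w=m^2-\xi^2\ge2(\tau+y)$. By (5) and Cauchy–Schwarz, $f(t)>m$ implies $b^2+W(t)^2>w$. By (6) and the Borell–TIS inequality, this happens in $\mathbb B(1)$ with probability at most $ce^{-\theta w/2}$.

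Outside $\mathbb B(1)$, we have $|\beta|\le1-1/c$. Since $|\xi|<m$, an exceedance there implies $b^2+W_{2R}^2\ge\max\{w,u^2/c\}$. As $\mathbb EW_{2R}=o(u)$, Borell–TIS gives the same bound. ∎

For $0<\rho\le1$, let $E_\rho$ be the event that some constrained maximizer lies in $\mathbb B(\rho/u)$.

**Lemma B.2.** *We have $\Pr(E_\rho\mid\xi)\le c(1+|\xi|/u)\rho^{\alpha/2}$. Given $(\xi,g)$, the law of $Y$ restricted to $E_\rho^c$ has a density on $\mathbb R$ bounded by $c/\rho$.*

*Proof.* A maximizer in $\mathbb B(\rho/u)$ is interior to $\mathcal X$. Either a constraint is active there, which is covered by (7), or $\partial_1f$ vanishes there. In the second case,

$$|\partial_1f(x)|\le c(1+|\xi|)\rho/u+H\rho^\alpha,$$

where $H$ is the Hölder norm of $\nabla\tilde f$ on $\mathbb B(1)$. By (4), $\partial_1f(x)$ given $\xi$ is Gaussian with variance at least $1/c$. Splitting according to whether $H\le\rho^{-\alpha/2}$ proves the first claim.

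On $E_\rho^c$, $Y$ equals the rescaled maximum over the feasible points with $\rho/u\le|t-x|\le1$, or over those with $|t-x|\ge1$. By Lemma A.2(c), (4), and (6), these two variables have densities bounded by $c/\rho$ and $c$, respectively. ∎

Letting $\rho\to0$ shows that the law of $Y$ given $(\xi,g)$ is almost surely absolutely continuous on $\mathbb R$.

### B.3 The Region Far from the Query

**Lemma B.3.** *There is an event $\mathcal G$, determined by $g$, with $\Pr(\mathcal G^c)\le e^{-\sqrt V}$ and the following properties. Uniformly in $g\in\mathcal G$ and $x$, the laws of $Y$, $B$, and $B'$ given $g$ converge weakly to the Gumbel law. For every fixed $j>0$, the distribution function $F_g$ and density $q_g$ of $B$ given $g\in\mathcal G$ satisfy*

$$F_g(y)\le ce^{jy},\qquad1-F_g(y)\le ce^{-y},\qquad q_g(y)\le c .\tag{8}$$

*Moreover, for a constant $c_1$,*

$$q_g(y)\ge F_g(y)/c\quad(y\le1),\qquad q_g(y)\ge e^{-c_1y}/c\quad(0\le y\le u^2-1).\tag{9}$$

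*Proof.* *The feasible volume.* Assume $C\ge1$, since this step is trivial otherwise. Consider the cubes $J$ of a grid of side $\delta$ that lie in $\mathcal X$, and let $\varphi(t)=\min\{t_+/\delta,1\}$. The sums

$$\sum_J\varphi\Bigl(\min_{t\in J}\min_i(g_i(t)-z_i)\Bigr),\qquad\sum_J\varphi\Bigl(\delta+\max_{t\in J}\min_i(g_i(t)-z_i)\Bigr)$$

bound the number of entirely feasible cubes from below and the number of cubes meeting $\mathcal X_{\rm fea}$ from above. The prior mean of each summand tends to $\varrho$ as $\delta\to0$.

For any $t_J\in J$, the function $\sum_J\pm k_i(\cdot-t_J)$ has squared Cameron–Martin norm $O_\delta(V)$. Hence both sums are $O_\delta(\sqrt V)$-Lipschitz in that norm. Gaussian concentration and $\Pr\le c\Pr_0$ now give the following statement. For each $\eta>0$, there is $\delta$ such that, except with probability exponentially small in $V$, the set $\mathcal X_{\rm fea}$ lies between two unions of grid cubes with volumes within $\eta V$ of $\varrho V$.

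*The Gumbel limit.* Let $S$ be any union of grid cubes with $|S|/V\to\varrho'$. Since $k\ge0$, Slepian's inequality and Lemma A.1(a) give

$${\Pr}_0(Y_S\le y)\ge\prod_{J\subset S}{\Pr}_0(Y_J\le y)\to\exp(-\varrho'e^{-y}/\varrho).$$

For $S\subset\mathcal X$, Slepian's inequality also gives

$${\Pr}_0(Y_S\le y)\,{\Pr}_0(Y_{\mathcal X\setminus S}\le y)\le{\Pr}_0(Y_{\mathcal X}\le y)\to\exp(-e^{-y}/\varrho),$$

where the limit is Lemma A.1(b). Applying the first bound to the cubes covering $\mathcal X\setminus S$ yields the matching upper bound for $S$. Removing $\mathbb B(2R)$ changes volumes by $o(V)$.

At distance at least $R$ from the data, a posterior path of $f$ is a prior path plus a regression term that is uniformly $o_P(1/u)$. The rescaled maximum over the remaining points tends to $-\infty$ under both laws, by Lemma A.1(a). Letting $\eta\to0$ sufficiently slowly defines $\mathcal G$ and proves the convergence.

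*Proof of (8).* Choose a unit interval on which the logarithm of the Gumbel distribution function increases by more than $j$. The same holds for $\log F_g$ when $T$ is large, and concavity gives the first bound. For $y\ge0$ and $m=u+y/u$, a union bound and Lemma A.1(a) give

$$1-F_g(y)\le c(m/u)^d\,\bar\Phi(m)/\bar\Phi(u)\le ce^{-y}.$$

The density bound follows from Lemma A.2(c).

*Proof of (9).* For $0\le y\le u^2-1$, put $r=(1+y)/u^2$. Represent $f$ as

$$\mu+\sqrt{1-r}\,(f'-\mu)+\sqrt r\,(f''-\mu),$$

where $f',f''$ are independent posterior paths. With probability at least $1/2$, some point $t$ in the set defining $B$ has $f'(t)\ge u$. At that point,

$$u(f(t)-u)\ge-2(1+y)+\sqrt{1+y}\,\sigma(t)N,$$

where $N$ is standard normal given $f'$. Since $\sigma\ge1/c$, we obtain $1-F_g(y)\ge e^{-cy}/c$.

By (8), a choice $\delta=c(1+y)$ makes $1-F_g(y+\delta)\le(1-F_g(y))/2$. Lemma A.2(a) then gives the second bound in (9). The first follows from the case $y=1$ and the monotonicity of $q_g/F_g$. ∎

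Let $F_B(y)=\Pr(B\le y\mid\mathcal G)$. It inherits (8) and (9).

**Lemma B.4.** *For $|\xi|\le2u$,*

$$\mathbb E\Bigl[\sup_y|\Pr(B\le y\mid h)-F_B(y)|\Bigm|\xi\Bigr]\le cV\epsilon^2 .$$

*Proof.* Draw unconditional posterior paths, with value $h'$ at $x$. Adding the regression on $h-h'$ produces paths conditioned on $h$. If $|h|,|h'|\le u^2$, the correction is at most $\epsilon^2$ wherever $|t-x|\ge R$. This condition fails with probability at most $e^{-u^4/c}$.

The event $\{B\ge y\}$ equals $\{U\ge0\}$, where

$$U=\max_{t\in\mathcal X,\ |t-x|\ge R}\ \min\{f(t)-u-y/u,\ g_1(t)-z_1,\dots,g_C(t)-z_C\}.$$

It therefore suffices to show $\Pr(|U|\le\epsilon^2)\le cV\epsilon^2$ uniformly in $y$.

For each kernel, a constant times the sum of its translates over $\mathbb Z^d\cap\mathcal X$ is at least $1$ on $\mathcal X$ and has Cameron–Martin norm at most $cV$. Adding $3\epsilon^2$ times these functions to $f,g_1,\dots,g_C$ raises $U$ by at least $3\epsilon^2$. It changes the prior by at most $cV\epsilon^2$ in total variation. Thus

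$${\Pr}_0(U\ge-\epsilon^2)\le{\Pr}_0(U>\epsilon^2)+cV\epsilon^2,$$

and $\Pr\le c\Pr_0$ completes the proof. ∎

### B.4 Moments of the Log-likelihood Ratio

From now on, densities are taken with respect to Lebesgue measure plus a unit mass at $-\infty$. Let $p$ be the density of $Y$ given $h$. Define the reference density

$$q(y)=(1-\epsilon)\frac{F_B(y+\epsilon)-F_B(y)}\epsilon+\frac\epsilon4e^{-|y|},\qquad q(-\infty)=\frac\epsilon2 .$$

By Lemmas B.3 and A.2(a), $q$ converges pointwise to the Gumbel density, and

$$q(y)\ge F_B(y)/c\quad(y\le0),\qquad q(y)\ge e^{-c_1y}/c\quad(0\le y\le u^2/2).\tag{10}$$

Put $\ell=p(Y)/q(Y)$, $\Theta=(\log\ell)_+$, and

$$D(\xi)=\mathbb E[\log\ell\mid\xi]=\mathbb E[D_{\rm KL}(p\,\|\,q)\mid\xi].$$

The marginal law of $Y$ minimizes the average divergence, so

$$\mathrm{MI}(x)\le\int\phi(\xi)D(\xi)\,d\xi .\tag{11}$$

**Lemma B.5.** *For every fixed $j\ge1$ and all $\xi$, $\mathbb E[\Theta^j\mid\xi]\le c(1+\tau_-)^{2j}$, where $\tau_-=\max\{-\tau,0\}$.*

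*Proof.* For large $t$, choose $\rho$ in Lemma B.2 so that $c/\rho=t/2$. Wherever $p>t$, at least half of $p$ comes from $E_\rho$. Hence

$$\Pr(p(Y)>t\mid\xi)\le c(1+|\xi|/u)\,t^{-\alpha/2}.\tag{12}$$

For finite $Y$, we have $-\log q(Y)\le u^{5/2}+2+|Y|$ and $|Y|\le u(u+b+|\xi|+\sup_{\mathcal X}|\tilde f|)$. Also, $-\log q(-\infty)\le u^{5/2}+1$. Together with (12), these give the crude bound

$$\mathbb E[\Theta^j\mid\xi]\le c(u+|\xi|)^{3j},\tag{13}$$

which proves the lemma for $|\xi|\ge2u$.

Let $|\xi|\le2u$ and $t\ge1$. For $y\ge0$, the definition of $q$ and (10) give $-\log q(y)\le c(1+y^2)$. By Lemmas B.1, B.3, and B.4, $\Pr(Y>\tau_-+t\mid\xi)$ is at most $ce^{-t/2}$ plus a negligible term.

For $y\le0$, we have $-\log q(y)\le c-\log F_B(y)$. Since $Y\ge B$, Lemma B.4 bounds $\Pr(F_B(Y)\le e^{-t}\mid\xi)$ by $e^{-t}$ plus a negligible term. With (12), we conclude that

$$\Pr\bigl(\Theta>c(\tau_-+t)^2\mid\xi\bigr)\le ce^{-t/c}+\text{negligible}.$$

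Integrate this tail bound over values of $\Theta$ up to $V$. The remainder is at most $\mathbb E[\Theta^{j+1}\mid\xi]/V$, which tends to zero by (13). ∎

### B.5 Information in Ordinary Values

**Lemma B.6.** *There is $c_0>0$ such that $D(\xi)\le ce^{-(1+c_0)\tau}$ for $|\xi|\le u$.*

*Proof.* By Lemma B.5, we may assume that $\tau$ exceeds a large constant. Since $\tau\le u^2/2$, every negligible term is $O(e^{-2\tau})$.

*Reduction to the Hellinger distance.* Let $\mathcal H=\mathbb E[\int(\sqrt p-\sqrt q)^2\mid\xi]$, and recall that $D_{\rm KL}(p\|q)=\int q\,\Psi(p/q)$. For $t\le4$, we have $\Psi(t)\le c(\sqrt t-1)^2$. For $t>4$, we have $\Psi(t)\le t\log t$ and $t\le4(\sqrt t-1)^2$. Hölder's inequality and Lemma B.5 give, for every fixed $j$,

$$D(\xi)\le c\mathcal H+\mathbb E[\Theta\,1\{\ell>4\}\mid\xi]\le c\mathcal H+c\mathcal H^{1-1/j}.$$

It suffices to prove $\mathcal H\le ce^{-\nu\tau}$ for some $\nu>1$.

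*Smoothing.* Let $U_0$ be an independent uniform variable on $[0,1]$. Let $\hat p$ and $\hat q$ be the densities of $Y-\epsilon U_0$ and $B-\epsilon U_0$ given $h$, and put $\Delta=\hat p-\hat q$.

By Lemma B.2, given $(\xi,g)$, each interval of length $\epsilon$ contains $Y$ with probability at most $c\sqrt\epsilon+\Pr(E_{\sqrt\epsilon}\mid\xi,g)$. Lemma A.2(b) and Jensen's inequality show that $\mathbb E[\|p-\hat p\|_1\mid\xi]$ is negligible.

By Lemma B.4, $\mathbb E[\int_{|y|\le u^3}|\hat q-q|\mid\xi]\le cu^3V\epsilon$. Since $q$ has negligible mass elsewhere and both densities have total mass one, $\mathbb E[\|\hat q-q\|_1\mid\xi]$ is also negligible. Using $(\sqrt p-\sqrt q)^2\le\min\{|p-q|,(p-q)^2/q\}$, we obtain

$$\mathcal H\le4\,\mathbb E\Bigl[\int\min\{|\Delta|,\Delta^2/q\}\Bigm|\xi\Bigr]+\text{negligible}.\tag{14}$$

*Decoupling.* For an interval $I$, let $I^\epsilon$ be its $\epsilon$-enlargement. The sets defining $A$ and $B'$ are at distance at least $R$. Lemma A.2(d), with piecewise linear cutoffs, gives

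$$\Pr(B'\in I,\,A>y\mid\xi,g)\le\Pr(B'\in I^\epsilon\mid\xi,g)\Pr(A>y-1\mid\xi,g)+\epsilon^2 .\tag{15}$$

Fix $\eta=\min\{1/10,\,1/(4c_1)\}$ and $\theta=1-\eta/2$. Then $\theta(1-\eta)>0.85$ and $\theta(1+\eta)>1$. By (8), $F_B(-\eta\tau)\le ce^{-2\tau}$, so there is $y_0\in[-\eta\tau,0]$ with $F_B(y_0)=e^{-\tau/4}$. We split the integral in (14) at $y_0$ and $\eta\tau$.

*Middle range.* For $y\in[y_0,\eta\tau]$ and $I=(y,y+\epsilon]$, comparison of the events $\{Y\in I\}$ and $\{B\in I\}$ gives

$$\epsilon|\Delta(y)|\le\Pr(A\in I\mid h)+\Pr(A'\in I\mid h)+\Pr(B'\in I,\,A>y\mid h).$$

Condition further on $g$. The first two terms are at most $c\epsilon e^{-\theta(\tau+y)}$, by Lemma B.1 and the upper bound in Lemma A.2(a). The same holds for the third by (15), because $B'$ has a bounded density by Lemma A.2(c). By (10), $q\ge e^{-\tau/4}/c$ on this range. Therefore

$$\int_{y_0}^{\eta\tau}\Delta^2/q\le ce^{-(2\theta(1-\eta)-1/4)\tau}\le ce^{-1.4\tau}.$$

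*Upper range.* Since $Y\ne B$ implies $Y=A>B$,

$$\int_{\eta\tau}^\infty|\Delta|\le2\Pr(A>\eta\tau\mid h)\le ce^{-\theta(1+\eta)\tau}.$$

*Lower range.* Including the point $-\infty$, the same coupling gives

$$\begin{aligned}\mathbb E\Bigl[\int_{y\le y_0}|\Delta|\Bigm|\xi\Bigr]&\le2\Pr(A>B,\ B\le y_0+\epsilon\mid\xi)\\&\le2\Pr(B\le-\eta\tau\mid\xi)+2\Pr(A>-\eta\tau,\ B'\le y_0+\epsilon\mid\xi).\end{aligned}$$

The first term is at most $ce^{-2\tau}$ by Lemma B.4. For the second, Lemmas B.1 and B.4 and the density bound in (8) give

$$\Pr(B'\le y_0+2\epsilon\mid\xi)\le\Pr(B\le y_0+2\epsilon\mid\xi)+\Pr(A'>y_0\mid\xi)\le ce^{-\tau/4}.$$

Lemma B.1 bounds the tail of $A$ uniformly in $g$. Averaging (15) over $g$ therefore bounds the second term by $ce^{-(\theta(1-\eta)+1/4)\tau}\le ce^{-1.1\tau}$.

In all three ranges, the coefficient of $\tau$ exceeds one. ∎

### B.6 Information in Extreme Values

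Define $a_T=u(\gamma_x(u)-u)$. Since $|\mu|\le bv$ and $1/\sigma\ge1+v^2/2$,

$$a_T\ge(uv(x))^2/4-b\,uv(x)\ge-b^2 .\tag{16}$$

If $uv(x)$ is bounded, then $a_T=(uv(x))^2/2-u\mu(x)+o(1)$ is bounded.

To prove uniform convergence, it suffices to consider arbitrary sequences $T\to\infty$ and $x=x_T$ and to pass to subsequences. We may thus assume that $a_T\to a$ in one of two cases:

- $uv(x)\to\infty$ and $a=\infty$.
- $uv(x)$ is bounded and $a<\infty$. Since $k>0$, the distance from $x$ to the data then tends to infinity. In particular, $\sigma(x)\to1$ and $\Pr(x\in\mathcal X_{\rm fea})\to\varrho$.

In both cases,

$$Z_x(u)/\bar\Phi(u)\to\varrho e^{-a}.\tag{17}$$

Together with (16), this proves the claims about $Z_x(u)$ in the theorem. With a single observation $y_1>0$, we have $\mu=bv$, and the smallest value of $a$ is $-b^2/2$. This gives the example in Section 3.2.

**Lemma B.7.** *Fix $s\in\mathbb R$, and let $|\xi|=u+s/u$. Let $p_\infty$ be the density of $P_{s-a}$ if $\xi>0$ and $x$ is feasible, and the Gumbel density otherwise. Then $\mathbb E[\|p-p_\infty\|_1\mid\xi]\to0$. Moreover,*

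$$D(u+s/u)\to\varrho\,\mathcal K(s-a),\qquad D(-u-s/u)\to0,$$

*where $\mathcal K(-\infty)=0$.*

*Proof.* On $\mathbb B(2R)\setminus\mathbb B(1)$, (5) gives $f\le(1-1/c)|\xi|+b+W_{2R}$. The rescaled maximum there tends to $-\infty$ in probability. On $\mathbb B(1)$, the inequality $|\beta|\le1-\omega^2/2$ gives

$$u(f(t)-u)\le s-(u\omega(t))^2/4+u\omega(t)\sqrt{b^2+W_1^2}.$$

Since $W_1$ is tight, the rescaled maximum over the points with $u\omega(t)\ge M$ tends to $-\infty$ in probability as $M\to\infty$, uniformly in large $T$.

If $a=\infty$, (5) shows that this covers all points, so $A,A'\to-\infty$. If $a<\infty$, only points $t=x+w/u$ with bounded $w$ remain. Near $x$, we have $\nabla\mathbf v\to0$ and $v(x)=O(1/u)$. Uniformly for bounded $w$, it follows that

$$\mu(t)-\mu(x)=o(1/u),\qquad\beta(t)-\beta(x)=-\frac{w^\top\Lambda w}{2u^2}+o(u^{-2}),\qquad u\tilde f(t)=w^\top\nabla\tilde f(x)+o_P(1).$$

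The covariance of $\nabla\tilde f(x)$ tends to $\Lambda$.

If $\xi<0$, the rescaled values at these points tend to $-\infty$. If $\xi>0$, then $u(f(x)-u)=\sigma(x)(s-a_T)\to s-a$. Thus $u(f(x+w/u)-u)$ converges in law, locally uniformly in $w$, to

$$s-a+w^\top N-\tfrac12w^\top\Lambda w,\qquad N\sim\mathcal N(0,\Lambda).$$

The maximum of this process has the law of $s-a+\chi_d^2/2$.

By (7) and Lemma B.3, with probability tending to one, $g\in\mathcal G$ and $\mathbb B(u^{-1/2})$ is either entirely feasible or entirely infeasible. Take any sequence of such $g$ along which the feasibility of $x$ is constant, and condition on $(\xi,g)$. Then:

- $A$ converges in law to $s-a+\chi_d^2/2$ if $\xi>0$ and $x$ is feasible, and to $-\infty$ otherwise.
- $A'\to-\infty$.
- $B'$ converges in law to $G$, because conditioning on $\xi$ changes $f$ by $o_P(1/u)$ on its defining set.

By Lemma A.2(d), $A$ and $B'$ are asymptotically independent. Hence $Y$ converges weakly to the law with density $p_\infty$. Lemma A.2(a) and Scheffé's lemma upgrade this to $L^1$ convergence of densities. Averaging over $g$ proves the first claim.

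The first claim and the pointwise convergence of $q$ imply that $\log\ell$ converges in law given $\xi$. Its limit is the logarithm of the ratio of $p_\infty$ to the Gumbel density, evaluated at a sample from $p_\infty$. The positive parts are uniformly integrable by Lemma B.5. The negative parts are uniformly integrable because $\mathbb E[1/\ell\mid\xi]\le1$. Taking expectations gives the limits of $D$. ∎

### B.7 Completion of the Proof

**Upper bound on the MI.** In (11), substitute $\xi=\pm(u+s/u)$ with $s\ge-u^2$. Then

$$\tau=-s-\frac{s^2}{2u^2},\qquad\phi(\xi)\,|d\xi|=\frac{\phi(u)}u\,e^\tau ds,\qquad\frac{\phi(u)}u\sim\bar\Phi(u).$$

For $s\le0$, we have $\tau\ge|s|/2$, and Lemma B.6 gives $e^\tau D(\xi)\le ce^{-c_0|s|/2}$. For $s\ge0$, we have $\tau\le-s$, and Lemma B.5 gives $e^\tau D(\xi)\le ce^{-s/2}$. Lemma B.7 and dominated convergence yield

$$\limsup\frac{\mathrm{MI}(x)}{\bar\Phi(u)}\le\varrho\int e^{-s}\mathcal K(s-a)\,ds=\kappa_d\,\varrho e^{-a}.$$

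With $a=0$, the domination also shows that $\kappa_d<\infty$.

**Lower bound on the MI.** Let $a<\infty$. Applying data processing to $\xi$ and the feasibility indicator of $x$ gives

$$\mathrm{MI}(x)\ge\Pr(x\in\mathcal X_{\rm fea})\int_0^\infty\phi(\xi)\,D_{\rm KL}\bigl(\mathrm{Law}(Y\mid\xi,\,x\in\mathcal X_{\rm fea})\,\big\|\,\mathrm{Law}(Y)\bigr)\,d\xi .$$

For $\xi=u+s/u$, the two laws converge weakly to $P_{s-a}$ and $P_{-\infty}$, by Lemmas B.7 and B.3. Lower semicontinuity of the divergence and Fatou's lemma give $\liminf\mathrm{MI}(x)/\bar\Phi(u)\ge\kappa_d\varrho e^{-a}$. With (17), this proves the expansion of the MI.

**The two surrogates.** Write

$$\gamma=\gamma_x(f_*)=u+\frac{a_T+Y/\sigma(x)}u .$$

Choose $c_2$ so that $\gamma\ge u/2$ on $\mathcal E=\{Y\ge-u^2/c_2\}$. Since $Y\ge B$, Lemma B.3 gives, for every fixed $j$,

$$\Pr(Y\le y)\le ce^{jy}+e^{-\sqrt V}.$$

Thus $\Pr(\mathcal E^c)$ is negligible, and $e^{Y_-}1_{\mathcal E}$ has bounded moments of all orders.

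The integrands defining $L$ and (1) are bounded in absolute value by $c(1+\xi^2)$. For $C\ge1$, this holds because the $\gamma_{x,i}$ are bounded and $1-Z_x\ge1/c$. For $C=0$, it follows from $\gamma\ge\xi$. The contribution of $\mathcal E^c$ is therefore negligible.

On $\mathcal E$, $Z_x(f_*)\to0$ uniformly. Both

$$\frac{\bar\Phi(\gamma)}{\bar\Phi(u)}\qquad\text{and}\qquad\frac{\gamma\phi(\gamma)}{u^2\bar\Phi(u)}$$

are bounded by $ce^{cY_-}$ and converge in law to $e^{-a-G}$. Since $\mathbb Ee^{-G}=1$ and the terms $\psi(\gamma_{x,i})$ are bounded,

$$\frac{L(x)}{\bar\Phi(u)}\to\varrho e^{-a},\qquad\frac{\bar\alpha^{\rm CMES}(x)}{(u^2/2)\,\bar\Phi(u)}\to\varrho e^{-a}.$$

Combining these limits with (17) and $u^2/2\sim\log V$ completes the proof. ∎

## C Proof of Corollary 3.1

Write the sampled optimal values as $u+Y_k/u$ for $k=1,\dots,K$. By Lemma B.3, the $Y_k$ converge in law to Gumbel variables. We have

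$$\gamma_x(u+y/u)=u+(a_T+y/\sigma(x))/u .$$

The two cases of Appendix B.6 then show that $Z_x(u+y/u)=e^{-y}Z_x(u)+o(\bar\Phi(u))$, uniformly in $x$ and in bounded $y$. Hence

$$\sup_{x\in\mathcal X^\circ}\Bigl|\alpha^{\rm IBO}(x)-Z_x(u)\,\frac1K\sum_{k=1}^Ke^{-Y_k}\Bigr|=o_P(\bar\Phi(u)).$$

The average is bounded away from zero in probability, so $Z_{\hat x}(u)\ge\max_{\mathcal X^\circ}Z_x(u)-o_P(\bar\Phi(u))$. Theorem 3.1 gives the claim. ∎

## D Proof of Theorem 4.1

Finiteness was shown in Appendix B.7. The distribution function of $P_s$ is $e^{-e^{-y}}(1-\bar P_d(y-s))$, so

$$\frac{dP_s}{dP_{-\infty}}(y)=1-\bar P_d(y-s)+e^yp_d(y-s).$$

Write $\mathcal K(s)=\int\Psi(dP_s/dP_{-\infty})\,dP_{-\infty}$, and substitute $r=y-s$ and $w=e^{-y}$ in (2). For $r<0$, the likelihood ratio is zero, and this region contributes $\int_{-\infty}^0e^rdr\int_0^\infty we^{-w}dw=1$. This proves (3).

Let $d\ge2$, and abbreviate $p=p_d(r)\le1$ and $\bar P=\bar P_d(r)$. For $t\ge0$,

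$$\Psi(1+t-\bar P)-\Psi(1+t)=-\bar P\log(1+t)+(1+t)\,\Psi\Bigl(1-\frac{\bar P}{1+t}\Bigr).$$

Since $\Psi(1-z)\le z^2$ on $[0,1]$, the difference has absolute value at most $\bar Pt+\bar P^2$. Removing $\bar P$ therefore changes the inner integral of (3) by $O(p^2+\bar P^2)$.

In the remaining integral, the region $w\le p$ contributes $O(p^2)$. For $w>p$, use $\Psi(1+t)=t^2/2+O(t^3)$. With absolute implied constants, the inner integral of (3) equals

$$\tfrac12p^2\log(1/p)+O(p^2+\bar P^2).\tag{18}$$

The function $e^rp_d(r)^2$ is $m_d$ times the Gamma density with shape $d-1$, where

$$m_d=\frac{\Gamma(d-1)}{\Gamma(d/2)^2}\sim2^{d-2}\sqrt{\frac2{\pi d}} .$$

Integration by parts gives $\int_0^\infty e^r\bar P_d^2\le2\int_0^\infty e^r\bar P_dp_d$. By Cauchy–Schwarz, $\int_0^\infty e^r\bar P_d^2\le4m_d$. The error term in (18) thus contributes $O(m_d)$.

Finally,

$$\log(1/p_d(r))=r-(d/2-1)\log r+\log\Gamma(d/2).$$

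Under the Gamma density above, $r$ has mean $d-1$ and $\log r$ has mean $\log d+O(1/d)$. By Stirling's formula, the mean of $\log(1/p_d(r))$ is $(d/2)(1-\log2)+O(\log d)$. Therefore

$$\kappa_d=m_d\Bigl(\frac d4(1-\log2)+O(\log d)\Bigr)\sim\frac{1-\log2}{8\sqrt{2\pi}}\;2^d\sqrt d .\qquad∎$$
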